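# Self-Confirming Precision: When a Kalman Filter Can Learn Its Dynamics from Its Own States

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive arm of the Dual-Arm Kalman Filter (DAKF) regresses each filtered state on its predecessor, using inverse-variance weights, and feeds the fitted transition back into the filter. Its existing guarantee improves with accumulated precision but contains a bias that depends on the error being bounded. We analyze the closed loop. When the filter knows the measurement variances, calibrated weights are largest for the least informative samples. Learning is then governed by $\tau_T=\sum_{t\le T}\|V_t^{-1}\|$, where $V_t$ is the identifier's information matrix. In every dimension, a well-conditioned design with $\tau_\infty<\infty$ almost surely prevents convergence to the truth. For scalar systems with a positive fraction of informative measurements, $\tau_\infty=\infty$ is necessary and sufficient for consistency, with no stationarity or upper bound on the variances. For independent variances we obtain the error exponent and an exact integral test. With a known Gaussian measurement gain, precision weighting almost surely converges to a wrong value, while uniform weighting is consistent.

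## 1 Introduction

A tracker whose sensor quality varies should learn its motion model mainly from accurate measurements. Inverse-variance weighting does this in ordinary regression. DAKF (Anonymous, 2026) applies it to the output of a Kalman filter. Under precision-weighted persistent excitation (PW-PE), its identification bound has a stochastic term $\widetilde O(S_T^{-1/2})$, where $S_T$ is the total weight. It also has a filtering-bias term, whose decay is left open.

Consider the system

$$x_t=Ax_{t-1}+w_t,\qquad z_t=Hx_t+v_t,\qquad w_t\sim\mathcal N(0,Q),\quad v_t\sim\mathcal N(0,r_tI),\tag{1}$$

with only $A$ unknown. Take the scalar case with $H=1$. A filter with prediction variance $P_t$ has gain $k_t=P_t/(P_t+r_t)$ and assigns variance $k_t^2(P_t+r_t)$ to its own next state. The corresponding regression weight is

$$q_t=\frac{P_t+r_t}{P_t^2},\qquad\text{so that}\qquad q_tk_t=\frac1{P_t}.\tag{2}$$

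This weight increases with the measurement noise and cancels the discount applied by the gain. After a poor measurement, the filter follows its current model almost exactly. The identifier reads that agreement as a precise confirmation of the model.

We ask for which variance schedules this loop still finds the true transition, and how quickly.

The paper makes three contributions. First, it proves an almost-sure lower bound in every dimension, showing that fast growth of information prevents learning. Second, it gives a necessary and sufficient condition for scalar consistency, from any initial parameter estimate. Third, it evaluates that condition for random variances and shows that two simpler identifiers succeed on the same data.

## 2 Related Work

**Excitation and weighted regression.** Under martingale-difference noise with bounded conditional moments of order above two, least squares is consistent if $\lambda_{\min}(V_T)\to\infty$ and $\log\lambda_{\max}(V_T)=o(\lambda_{\min}(V_T))$ (Lai & Wei, 1982). Zhao et al. (2026) obtain near-harmonic dependence on the variances in linear bandits. Anonymous (2026, Theorem 1 and Proposition 2) treats filtered responses and bounds their bias in terms of model mismatch and state error. Our examples satisfy both PW-PE and the Lai–Wei design condition, and are inconsistent because of that bias.

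**Identification inside a filter.** Coupled state and parameter estimators are classical (Nelson & Stear, 1976). Ljung (1977, 1979) developed their analysis by averaging and showed that the extended Kalman filter can be biased or divergent. We use his idea of freezing the parameter. Our variance schedules need not have a limiting average, so we also need a drift inequality that holds for every schedule.

**Learning from one's own output.** Divergence of the summed step sizes is the usual Robbins–Monro (1951) condition. Loss of the root-$T$ rate under strong feedback is known for incomplete-data recursions (Titterington, 1984) and self-referential least squares (Marcet & Sargent, 1995). We do not claim either principle. Our nonconvergence argument is in the tradition of Pemantle (1990) and Brandière & Duflo (1996), adapted to data-generated steps that may be summable and may drop abruptly. Recent work studies retraining on self-generated samples (Jangjoo et al., 2025) and gives a series criterion under which no learner is consistent (arXiv:2612.20411). Here the data remain informative, and the weighting causes the failure. We know of no earlier necessary and sufficient consistency condition for regression on filtered states.

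## 3 The Closed Identification Loop

### 3.1 Setting and the adaptive arm

In Eq. (1), the noises are independent, $x_0=0$, $Q\succ0$, and $H$ has full row rank. The variances $r_t\in(0,\infty)$ are deterministic unless stated otherwise. Put $p_t=1/(1+r_t)$, $p_0=0$, and $\mathcal F_t=\sigma(z_1,\dots,z_t)$. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm.

Fix $\rho<1$ and a closed convex set $\mathcal B\subseteq\{B:\|B\|\le\rho\}$ with $A$ in its interior. The filter uses the Frobenius projection $B_t$ of the estimate $\widehat A_t$ onto $\mathcal B$. Starting from $\widehat x_0=0$ and $\Pi_0=0$, it computes

$$\begin{aligned}
P_t&=B_{t-1}\Pi_{t-1}B_{t-1}^\top+Q,&\Omega_t&=HP_tH^\top+r_tI,&K_t&=P_tH^\top\Omega_t^{-1},\\
\nu_t&=z_t-HB_{t-1}\widehat x_{t-1},&\widehat x_t&=B_{t-1}\widehat x_{t-1}+K_t\nu_t,&\Pi_t&=(I-K_tH)P_t.
\end{aligned}\tag{3}$$

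In the separate-state version of DAKF, synchronization only copies the adaptive arm into the retained arm. Our results for the adaptive arm therefore hold under every selection and synchronization rule of that kind.

### 3.2 Calibrated identification weights

From any $\widehat A_0$ and $V_0\succ0$, the identifier runs weighted recursive least squares without forgetting:

$$V_t=V_{t-1}+q_t\widehat x_{t-1}\widehat x_{t-1}^\top,\qquad
\widehat A_t=\widehat A_{t-1}+q_t(\widehat x_t-\widehat A_{t-1}\widehat x_{t-1})\widehat x_{t-1}^\top V_t^{-1}.\tag{4}$$

The estimate itself is never clipped, so it is an exact weighted ridge estimate.

**Definition 1 (Calibration).** *Predictable weights are calibrated if $\kappa^{-1}\le q_t\|\operatorname{Cov}(\widehat x_t\mid\mathcal F_{t-1})\|\le\kappa$ for a constant $\kappa$.*

By Lemma 1, this covariance has norm of order $p_t$. Calibration is thus equivalent to $q_t\asymp1+r_t$, and it covers both Eq. (2) and oracle conditional-variance weights. In particular, the accumulated precision $S_T=\sum_{t\le T}q_t$ is comparable to $T$ plus the total measurement *variance*. Define

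$$\tau_T=\sum_{t=1}^T\|V_t^{-1}\|.\tag{5}$$

## 4 Guarantees through Reciprocal Information

### 4.1 A lower bound in every dimension

**Theorem 1 (Information limits learning).** *Let the weights be calibrated. There is a constant $C_0=C_0(Q,H,\rho,\kappa)$ such that, for every variance schedule, almost surely on the event*

$$\sup_T\frac{\lambda_{\max}(V_T)}{\lambda_{\min}(V_T)}<\infty,\qquad \liminf_T\frac{\lambda_{\min}(V_T)}T>C_0,\tag{6}$$

*either $\widehat A_T$ does not converge to $A$, or*

$$\liminf_T\,e^{C_0\tau_T}|\widehat A_T-A|>0 .$$

*In particular, almost surely on this event, $\tau_\infty<\infty$ implies $\widehat A_T\not\to A$.*

PW-PE gives $V_T\succeq\alpha S_TI$. If also $V_T\preceq CS_TI$, then $\tau_T\asymp\sum_{t\le T}1/S_t$. For such designs, superlinear growth of $S_T$ excludes every polynomial rate, and $\sum_t1/S_t<\infty$ excludes consistency.

### 4.2 An exact scalar criterion

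For scalar systems we rescale so that $H=Q=1$, and write $a,\widehat a_t,b_t,k_t$. We assume only that informative measurements have positive density:

$$\liminf_T\frac1T\sum_{t\le T}\frac1{1+r_t}>0.\tag{7}$$

Equivalently, the harmonic mean of $1+r_t$ stays bounded.

**Theorem 2 (Consistency criterion).** *Assume Eq. (7) and use the weights in Eq. (2). Almost surely, $\widehat a_T$ has a finite limit, and*

$$\lim_T\widehat a_T=a\quad\Longleftrightarrow\quad\sum_{t\ge1}\frac1{V_t}=\infty .$$

*Moreover, $|\widehat a_T-a|=O(e^{-c\tau_T})$ for a constant $c>0$. If $\liminf_TV_T/T>C_0$, then also $\liminf_Te^{C_0\tau_T}|\widehat a_T-a|>0$.*

Recursive least squares reports $1/V_t$ as its parameter variance. The estimate is therefore consistent exactly when its reported variances are not summable. The main step is that the mean drift points toward $a$ over long windows, although the gain depends on the current error (Appendix A.4).

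### 4.3 Random variances and the arithmetic mean

**Theorem 3 (Exponent and integral test).** *In the scalar setting with weights (2), let the $r_t$ be i.i.d. and independent of the standardized noises. The following hold almost surely.*

*(a) If $\mathbb Er_1<\infty$, there is a deterministic exponent $\beta$ with*

$$\frac1{1+\mathbb Er_1}\le\beta\le\frac{1+2a^2}{(1-a^2)^5}\cdot\frac1{1+\mathbb Er_1}.\tag{8}$$

*If $\beta<1/2$, then $|\widehat a_T-a|=T^{-\beta+o(1)}$. Otherwise the error is $O(T^{-1/2+\epsilon})$ for every $\epsilon>0$. For constant variance, with true steady-state gain $k$ and $f=a(1-k)$,*

$$\beta=\frac{k\,(1+f^2-2a^2f^2)}{(1-f^2)(1-af)}.\tag{9}$$

*(b) If $\mathbb Er_1=\infty$, then $|\widehat a_T-a|=T^{-o(1)}$. The limit equals $a$ if and only if*

$$\int_1^\infty\frac{dy}{y\,\bar r(y)}=\infty,\qquad\text{where }\bar r(y)=\mathbb E\min(1+r_1,y).\tag{10}$$

In ordinary weighted regression, the harmonic mean of the variances sets the constant in a root-$T$ rate. In this loop, their arithmetic mean controls the exponent.

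### 4.4 Two identifiers that avoid the failure

**Proposition 1.** *In the scalar setting, suppose $\mathcal B\subseteq[0,\rho]$ and $\liminf_TT^{-1}\sum_{t\le T}p_tp_{t-1}>0$. Almost surely:*

*(a) With $q_t=1$, the error is $O(T^{-c})$ for some $c>0$.*

*(b) With response $z_t$ in place of $\widehat x_t$ in Eq. (4), and $q_t=1/(P_t+r_t)$, the error is $O(T^{-1/2+\epsilon})$ for every $\epsilon>0$.*

Variant (b) is the classical pseudolinear regression of measurements on filtered states. Neither part restricts the size of the large variances. The density condition holds almost surely for every i.i.d. schedule.

## 5 Worked Examples

### 5.1 One degrading measurement in three

Let $H=I$. Set $r_t=(\log t)^s$ when $3\mid t$, where $s>0$, and $r_t=1$ otherwise. Applying Eq. (12) below to the multiples of three in $(T/2,T]$ gives $V_T\succeq cT(\log T)^sI$ eventually. Eq. (11) gives a matching upper bound. Hence $V_T\asymp S_TI$, and PW-PE holds.

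For $s>1$, the estimate almost surely fails to converge to $A$, in every dimension. In the scalar case with weights (2), the error is $(\log T)^{-\Theta(1)}$ for $s=1$ and $\exp(-\Theta((\log T)^{1-s}))$ for $s<1$.

### 5.2 A randomly fading sensor

Suppose the sensor returns $\varphi_tx_t$ plus unit Gaussian noise, with known i.i.d. gains $\varphi_t$. Dividing by the gain gives $r_t=\varphi_t^{-2}$.

Under Rayleigh fading, $\varphi_t^2$ is exponential and $\bar r(y)\asymp\log y$. The estimate is consistent, but converges more slowly than any power of $T$.

For standard Gaussian gains, $\bar r(y)\asymp\sqrt y$, so the estimate **converges to a wrong value with probability one**. When $\mathcal B\subseteq[0,\rho]$, both identifiers in Proposition 1 are consistent on the same observations.

### 5.3 Bounded variances

Table 1 evaluates Eq. (9) at $r=30$, the noise ratio of DAKF's synthetic benchmark. That benchmark's initial transition, $0.95$, lies in the fast regime.

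*Table 1: Learning exponent at constant variance $r=30$.*

| $a$ | 0.95 | 0.9 | 0.8 | 0.5 | 0 |
|---|---|---|---|---|---|
| $\beta$ | 0.86 | 0.66 | 0.35 | 0.080 | 0.032 |

Frequent accurate samples do not remove the slowdown. Take $a=0$, with $r_t=0.01$ with probability $0.9$ and $r_t=100$ otherwise. Eq. (8) gives $\beta\approx0.091$.

## 6 Discussion and Limitations

These results are compatible with DAKF's conditional bound. They show that its bias term can persist while calibration and excitation hold and its stochastic term vanishes.

Our filter uses the true $r_t$ in its gain. DAKF's variance experiments keep a nominal value in the gain and clip the variance proxy, so they concern a different regime. We do not cover forgetting, shared posteriors or expansive plants. Necessity of $\tau_\infty=\infty$ is proved for well-conditioned designs in every dimension. Sufficiency is proved only for scalar systems.

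## Reproducibility Statement

All numerical values come from Eqs. (8) and (9). No simulations are reported. Appendix A contains the proofs.

## References

Anonymous. DAKF: Tracking nonstationary dynamics with precision-weighted excitation. Submission to ICLR 2027, 2026.

O. Brandière and M. Duflo. Les algorithmes stochastiques contournent-ils les pièges? *Annales de l'IHP, Probabilités et Statistiques*, 32, 1996.

F. Jangjoo, M. Marsili, and Y. Roudi. Lost in retraining: Roaming the parameter space of exponential families under closed-loop learning. arXiv:2506.20623, 2025.

T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10, 1982.

L. Ljung. Analysis of recursive stochastic algorithms. *IEEE Transactions on Automatic Control*, 22, 1977.

L. Ljung. Asymptotic behavior of the extended Kalman filter as a parameter estimator for linear systems. *IEEE Transactions on Automatic Control*, 24, 1979.

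A. Marcet and T. J. Sargent. Speed of convergence of recursive least squares: Learning with autoregressive moving-average perceptions. In *Learning and Rationality in Economics*. Blackwell, 1995.

L. Nelson and E. Stear. The simultaneous on-line estimation of parameters and states in linear systems. *IEEE Transactions on Automatic Control*, 21, 1976.

R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18, 1990.

H. Robbins and S. Monro. A stochastic approximation method. *Annals of Mathematical Statistics*, 22, 1951.

D. M. Titterington. Recursive parameter estimation using incomplete data. *Journal of the Royal Statistical Society B*, 46, 1984.

*When does self-consuming training match the clean PAC rate?* arXiv:2612.20411, 2026.

H. Zhao, T. Jin, W. Wang, V. Tan, P. Xu, and Q. Gu. Breaking the total variance barrier: Sharp sample complexity for linear heteroscedastic bandits with fixed action set. *ICLR*, 2026.

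## A Proofs

Constants $c,C>0$ are deterministic and may change between lines. Constants in $O(\cdot)$ may depend on the sample path. Pathwise statements hold almost surely.

### A.1 Filter estimates uniform in the schedule

Let $m_t$ and $\Omega_t^*$ be the state and innovation covariance of Eq. (3) with $B_t\equiv A$. Put $\iota_t=z_t-HAm_{t-1}$. The vectors $\eta_t=(\Omega_t^*)^{-1/2}\iota_t$ are i.i.d. standard Gaussian, and $\eta_t$ is independent of $\mathcal F_{t-1}$.

Define $\mu\in[\rho,1)$ by $\mu^2=1-(1-\rho^2)\lambda_{\min}(Q)/\|Q\|$. Fix $\sigma\in(\sqrt\mu,1)$ and set $\zeta_t=1+\sum_{1\le s\le t}\sigma^{t-s}|\eta_s|$. Gaussian tails and the ergodic theorem give

$$\zeta_t^2=O(\log t),\qquad\limsup_t\frac1t\sum_{s\le t}\zeta_s^2\le C.\tag{11}$$

**Lemma 1.** *Run Eq. (3) on the same observations with any sequences $B_t,B_t'$ of norm at most $\rho$. Put $d_t=\sum_{s<t}\sigma^{t-s}\|B_s-B_s'\|$.*

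*(a) We have $Q\preceq P_t\preceq\|Q\|(1-\rho^2)^{-1}I$, and the singular values of $K_t$ lie in $[cp_t,Cp_t]$. Also $|\widehat x_t|+\sqrt{p_t}\,|\nu_t|\le C\zeta_t$.*

*(b) We have $\|P_t-P_t'\|\le Cd_t$ and $|\widehat x_t-\widehat x_t'|\le C\zeta_td_t$.*

*(c) In the scalar case with constant parameter $b$, the first two derivatives of $P_t(b)$ are uniformly bounded. Moreover, $\widehat x_t(b)=\sum_{s\le t}c_{t,s}(b)\eta_s$ with deterministic coefficients satisfying $|\partial_b^jc_{t,s}|\le C\sigma^{t-s}$ for $j\le2$.*

*Proof.* The bounds on $P_t$ follow from $0\preceq\Pi_t\preceq P_t$. They imply $\Omega_t\asymp(1+r_t)I$ and the claim about $K_t$.

Put $F_t=B_t(I-K_tH)$. The Joseph form of the covariance update gives

$$F_tP_tF_t^\top\preceq P_{t+1}-Q\preceq\mu^2P_{t+1},$$

so $\|F_u\cdots F_t\|\le C\mu^{u-t}$. Since $|m_t-Am_{t-1}|\le C|\eta_t|$, we have $|m_t|+\sqrt{p_t}|z_t|\le C\zeta_t$. Unroll $\widehat x_t=(I-K_tH)B_{t-1}\widehat x_{t-1}+K_tz_t$ and use $\zeta_s\le\sigma^{s-t}\zeta_t$ for $s\le t$. This proves (a).

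For (b), use the identities

$$\Pi_t-\Pi_t'=(I-K_tH)(P_t-P_t')(I-K_t'H)^\top,\qquad K_t-K_t'=(I-K_tH)(P_t-P_t')H^\top(\Omega_t')^{-1}.$$

By the first, $P_{t+1}-P_{t+1}'$ differs from $F_t(P_t-P_t')F_t'^\top$ by at most $C\|B_t-B_t'\|$. Unrolling gives the covariance bound. The second then gives $\|K_t-K_t'\|\le Cp_td_t$. Thus $\widehat x_t-\widehat x_t'$ obeys the stable state recursion with forcing at most $C\zeta_td_t$. Unroll it using $\zeta_sd_s\le\sigma^{2(s-t)}\zeta_td_t$ and $\mu<\sigma^2$.

For (c), we have $\partial_bP_{t+1}=b^2(1-k_t)^2\partial_bP_t+2b\Pi_t$. This recursion and its derivative contract and have bounded forcing. Hence $|\partial_b^jk_t|\le Cp_t$ for $j\le2$. The coefficient of $\eta_s$ in $\sqrt{p_t}z_t$ is at most $C\rho^{t-s}$ in absolute value. Each derivative of the state recursion has multiplier $(1-k_t)b$, of modulus at most $\rho<\sigma$, and is forced by lower derivatives and a bounded multiple of $p_tz_t$. Induction on $j$ finishes the proof. ∎

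The covariance in Definition 1 equals $K_t\Omega_t^*K_t^\top$, so its norm is of order $p_t$. If $H$ is square, it is at least $cp_tI$. In that case, for bounded deterministic $\alpha_s\ge0$, the strong law for $L^2$-bounded martingale differences gives

$$\sum_{t'<s\le t}\alpha_s\widehat x_{s-1}\widehat x_{s-1}^\top\succeq\Big(c\sum_{t'<s\le t}\alpha_sp_{s-1}-o(t)\Big)I\quad\text{uniformly in }t'<t.\tag{12}$$

### A.2 The error recursion

Put $\Delta_t=\widehat A_t-A$, $D_t=V_t-V_{t-1}$, $N_t=\operatorname{tr}V_t$ and $\omega_t=q_tK_t$. Eq. (4) becomes

$$\Delta_t=\Delta_{t-1}-\chi_t+u_t+\xi_t,\tag{13}$$

where

$$\chi_t=(\widehat A_{t-1}-B_{t-1})D_tV_t^{-1},\qquad
u_t=\omega_tH(Am_{t-1}-B_{t-1}\widehat x_{t-1})\widehat x_{t-1}^\top V_t^{-1},\qquad
\xi_t=\omega_t\iota_t\widehat x_{t-1}^\top V_t^{-1}.$$

The quantities $V_t,\chi_t,u_t$ are predictable, and $\xi_t$ is conditionally centered Gaussian. Calibration gives $\|\omega_t\|\le C$ and $\|\omega_t\|^2\le Cp_tq_t$. Let $\delta_t=|B_t-B_{t-1}|$ and $h_t=\sum_{1\le s<t}\sigma^{t-s}\delta_s$.

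**Lemma 2.** *Suppose $\|\omega_t\|^2\le Cp_tq_t$. Consider a path on which $V_t$ has bounded condition number and $\liminf N_t/t>0$. If the system is scalar or $\widehat A_t\to A$, then*

$$\sum_{s\ge t}\big(|u_s+\xi_s|^2+\delta_s^2\big)=O\Big(\frac{\log t}t\Big),\qquad\sum_t\frac{\zeta_{t-1}^2h_t}{\sqrt{N_t}}<\infty.$$

*Proof.* Since $u_t+\xi_t=\omega_t\nu_t\widehat x_{t-1}^\top V_t^{-1}$, Lemma 1 gives

$$|u_t+\xi_t|^2=O(\log t)\,(N_t-N_{t-1})/N_t^2 .$$

The sum over $[t,2t)$ is $O(\log t/t)$, and dyadic summation bounds the tail.

Next, $\delta_t\le|u_t+\xi_t|$ for large $t$. If $\widehat A_t\to A$, this holds because the projection is eventually inactive. In the scalar case, $\widehat a_{t-1}-\chi_t$ lies between $\widehat a_{t-1}$ and $b_{t-1}$. It therefore projects to $b_{t-1}$, and projection is nonexpansive.

Finally, $h_t^2\le C\sum_{s<t}\sigma^{t-s}\delta_s^2$, so $\sum_{t\le s<2t}h_s^2=O(\log t/t)$. By Cauchy–Schwarz, this block contributes $O(t^{-1/2}\log^{3/2}t)$ to the last series. ∎

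### A.3 Noncancellation and proof of Theorem 1

**Lemma 3.** *Let $X_t=(I-L_t)X_{t-1}+\xi_t+e_t$ be adapted in a Euclidean space. Suppose the linear maps $L_t$ are predictable and $\xi_t$ is conditionally centered Gaussian, with $s_t^2=\mathbb E[|\xi_t|^2\mid\mathcal F_{t-1}]$. Let $N_t>0$ be predictable and nondecreasing. Put $\Phi_{t,u}=(I-L_u)\cdots(I-L_t)$.*

*Consider the event that $N_t\to\infty$, that $\sum_t\sqrt{N_t}|e_t|<\infty$, and that for some $t_0$, $J$ and $\theta\in(0,1/2)$,*

$$\|L_u\|\le\tfrac12,\qquad\|\Phi_{t,u}^{\pm1}\|\le J\Big(\frac{N_u}{N_t}\Big)^\theta,\qquad \frac{N_u-N_{u-1}}J\le N_u^2s_u^2\le J(N_u-N_{u-1})\tag{14}$$

*whenever $t_0\le t\le u$. Almost surely on this event, $\Phi_{t_0,u}^{-1}X_u$ converges to a nonzero limit.*

*Proof.* By countability, fix $t_0,J,\theta$. Let $T^\dagger$ be the first $u\ge t_0$ at which Eq. (14) fails for some $t\in[t_0,u]$. Then $\{u<T^\dagger\}\in\mathcal F_{u-1}$. For $t\ge t_0$, define

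$$Y_t=\sqrt{N_t}\sum_{t\le u<T^\dagger}\Phi_{t,u}^{-1}\xi_u,$$

and let $\langle Y_t\rangle$ be the sum of the conditional second moments of its terms. Eq. (14) and comparison with $\int y^{2\theta-2}dy$ give

$$J^{-3}\sum_{t\le u<T^\dagger}\frac{N_t^2(N_u-N_{u-1})}{N_u^3}\le\langle Y_t\rangle\le J^3\Big(1+\frac1{1-2\theta}\Big).\tag{15}$$

The series therefore converges. Its terms are conditionally Gaussian, so the Burkholder–Rosenthal inequality also gives $\mathbb E[|Y_t|^4\mid\mathcal F_{t-1}]\le C$.

On the event of the lemma,

$$\Phi_{t,u}^{-1}X_u=X_{t-1}+\sum_{s=t}^u\Phi_{t,s}^{-1}(\xi_s+e_s),\qquad
\sqrt{N_t}\sum_{s\ge t}|\Phi_{t,s}^{-1}e_s|\le J\sum_{s\ge t}\sqrt{N_s}|e_s|\to0 .$$

So the limit exists. Let $Z$ be the part of the event where it is zero. On $Z$ it is zero for every starting index $t\ge t_0$, and hence $Y_t+\sqrt{N_t}X_{t-1}\to0$.

We use Hunt's lemma in this form: if $R_t$ is uniformly bounded and tends to a constant on $Z\in\mathcal F_\infty$, then $\mathbb E[R_t\mid\mathcal F_{t-1}]$ tends to that constant almost surely on $Z$. It gives

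$$\pi_t:=\Pr\big(|Y_t+\sqrt{N_t}X_{t-1}|>\epsilon\mid\mathcal F_{t-1}\big)\to0\quad\text{on }Z.$$

The vector $\sqrt{N_t}X_{t-1}$ is $\mathcal F_{t-1}$-measurable. For a conditionally independent copy $Y_t'$, the fourth-moment bound therefore yields

$$2\,\mathbb E[\langle Y_t\rangle\mid\mathcal F_{t-1}]=\mathbb E[|Y_t-Y_t'|^2\mid\mathcal F_{t-1}]\le4\epsilon^2+C\sqrt{\pi_t}.$$

Thus $\mathbb E[\langle Y_t\rangle\mid\mathcal F_{t-1}]\to0$ on $Z$.

If $t<T^\dagger$ and $N_t\ge2N_{t-1}$, the first term on the left of Eq. (15) is predictable and at least $J^{-3}/2$. So on $Z$ this happens only finitely often. For large $t$, the first $u$ with $N_u\ge2N_t$ then satisfies $N_u\le4N_t$, and Eq. (15) gives $\langle Y_t\rangle\ge J^{-3}/64$. Applying Hunt's lemma to $\min(\langle Y_t\rangle,J^{-3}/64)$ gives a contradiction unless $\Pr(Z)=0$. ∎

**Proof of Theorem 1.** Write $\lambda_t=\lambda_{\min}(V_t)$. Apply Lemma 1(b) with $B'\equiv A$, using $\|B_s-A\|\le|\Delta_{t-1}|+\sum_{s<j<t}\delta_j$. This gives

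$$|u_t|\le\ell_t(|\Delta_{t-1}|+h_t),\qquad\ell_t=C\zeta_{t-1}^2/\lambda_t.$$

Split $u_t$ in the proportions $|\Delta_{t-1}|:h_t$. The first part equals $-L_t\Delta_{t-1}$ for a predictable map of rank at most one with $\|L_t\|\le\ell_t$. Let $e_t$ be the second part minus $\chi_t$. Then Eq. (13) has the form required by Lemma 3.

By Eq. (11), there is a deterministic $C_1$ such that eventually $\sum_{s\le t}\ell_s\lambda_s\le C_1t$. Set $C_0=8C_1$. Work on the intersection of event (6) with $\{\widehat A_t\to A\}$.

There $\ell_t\to0$, and eventually $\chi_t=0$. Lemma 2 gives $\sum\sqrt{N_t}|e_t|<\infty$. Calibration and the bounded condition number give

$$s_t^2=\operatorname{tr}(\omega_t\Omega_t^*\omega_t^\top)\,|V_t^{-1}\widehat x_{t-1}|^2\asymp(N_t-N_{t-1})/N_t^2.$$

For large $t$ we have $\sum_{s\le t}\ell_s\lambda_s\le\lambda_t/8$. Writing $1/\lambda_s=\int_{\lambda_s}^\infty y^{-2}dy$ and exchanging sum and integral,

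$$\sum_{s=t}^u\ell_s\le\frac18\int_{\lambda_t}^\infty\frac{\min(y,\lambda_u)}{y^2}\,dy=\frac18\Big(1+\log\frac{\lambda_u}{\lambda_t}\Big).$$

Since $\|\Phi_{t,u}^{\pm1}\|\le\exp(2\sum_{s=t}^u\ell_s)$ and $\lambda_t\asymp N_t$, Eq. (14) holds with $\theta=1/4$. Lemma 3 yields $\liminf|\Delta_T|\exp(2\sum_{s\le T}\ell_s)>0$. Summation by parts gives $\sum_{s\le T}\ell_s\le C_1\tau_T+O(1)$, which proves the theorem. ∎

### A.4 The scalar drift for an arbitrary schedule

Replacing $(x_t,z_t)$ by $(-1)^t(x_t,z_t)$ reverses the signs of all transitions, so assume $a\ge0$. An argument $(b)$ denotes the filter run with constant parameter $b$. We allow $\omega_t$ to be $1/P_t$, $k_t$ or $1/(P_t+r_t)$. Each is bounded and Lipschitz in $P_t$, uniformly in $r_t$. Define

$$g_t(b)=\omega_t(b)\,\widehat x_{t-1}(b)\,\frac{a\widehat x_{t-1}(a)-b\widehat x_{t-1}(b)}{a-b},\tag{16}$$

extended continuously to $b=a$. Put $G_t(b)=\mathbb Eg_t(b)$ and $M_t=\mathbb E\widehat x_t(b)^2$.

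**Lemma 4.** *(a) If $b\ge0$, then $G_t(b)\ge\omega_t(b)M_{t-1}\ge\omega_t(b)p_{t-1}$.*

*(b) If $\omega_t=1/P_t$, then $\sum_{t\in I}G_t(b)\ge c\sum_{t\in I}p_{t-1}-C$ for every $|b|\le\rho$ and every integer interval $I$.*

*Proof.* Conditioning on the past gives $M_t\ge k_t^2(1+r_t)\ge p_t$. By continuity, take $b\ne a$.

(a) Put $\Sigma_t=\mathbb Ex_t^2$, $W_t=\mathbb E[x_t\widehat x_t]$ and $\varepsilon_t=x_t-b\widehat x_{t-1}$. Define $U_t,Y_t$ by

$$W_t-M_t=(a-b)U_t,\qquad\mathbb E[\varepsilon_tx_t]-P_t=(a-b)Y_t.$$

Since $\widehat x_t(a)=\mathbb E[x_t\mid\mathcal F_t]$,

$$G_t=\omega_t\frac{aW_{t-1}-bM_{t-1}}{a-b}=\omega_t(M_{t-1}+aU_{t-1}).$$

We claim that $U_0=Y_1=0$ and

$$\begin{aligned}Y_{t+1}&=ab(1-k_t)Y_t+b\Pi_t+a\Sigma_t,\\U_t&=(1-k_t)^2b\,(M_{t-1}+aU_{t-1})+k_t(1-k_t)Y_t.\end{aligned}\tag{17}$$

Both identities use $x_t-\widehat x_t=(1-k_t)\varepsilon_t-k_tv_t$. For the first, multiply $\varepsilon_{t+1}=b(x_t-\widehat x_t)+(a-b)x_t+w_{t+1}$ by $ax_t+w_{t+1}$. Take expectations and subtract $P_{t+1}=b^2\Pi_t+1$.

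For the second, let $j_t=\mathbb E[\varepsilon_t\,b\widehat x_{t-1}]=(a-b)b(M_{t-1}+aU_{t-1})$. Using $\widehat x_t=b\widehat x_{t-1}+k_t(\varepsilon_t+v_t)$ and $k_tr_t=(1-k_t)P_t$, we get

$$W_t-M_t=(1-k_t)j_t+k_t(1-k_t)(\mathbb E\varepsilon_t^2-P_t).$$

Now substitute $\mathbb E\varepsilon_t^2-P_t=(a-b)Y_t-j_t$.

For $a,b\ge0$, every coefficient in Eq. (17) is nonnegative. Hence $U_t\ge0$, which proves (a).

(b) It remains to treat $b<0\le a$. Then $G_{t+1}$ is a convex combination of $M_t/P_{t+1}$ and $y_t=W_t/P_{t+1}$. The first is at least $(1-\rho^2)p_t$. From $W_t=ab(1-k_t)W_{t-1}+k_t\Sigma_t$, the second satisfies

$$y_t=-\theta_ty_{t-1}+\gamma_t,\qquad\theta_t=\frac{|ab|\,\Pi_t}{1+b^2\Pi_t},\qquad\gamma_t=\frac{k_t\Sigma_t}{P_{t+1}}\ge(1-\rho^2)p_t.$$

Because $\Pi_t\le1/(1-b^2)$, we have $0\le\theta_t\le\rho^2$. Unroll the recursion and sum over an interval. The initial value contributes a bounded amount. Each $\gamma_s$ has a finite alternating coefficient $1-\theta_{s+1}+\theta_{s+1}\theta_{s+2}-\cdots$, which is at least $1-\rho^2$. ∎

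### A.5 Averaging and proof of Theorem 2

Let $\psi_t(b)$ be $g_t(b)$, $\pm(b-a)g_t(b)$, or $g_t(b)-\omega_t(b)\widehat x_{t-1}(b)^2$.

**Lemma 5.** *Assume $\liminf V_t/t>0$ and $\omega_t^2\le Cp_tq_t$. Let $\alpha_t$ be bounded and deterministic, and let $\mathcal I\subseteq\mathcal B$. Suppose $\sum_{s\in I}(\mathbb E\psi_s(b)-\alpha_s)\ge-C$ for all $b\in\mathcal I$ and all integer intervals $I$. Then, as $t\to\infty$,*

$$\sum_{s=t+1}^u\frac{\psi_s(b_{s-1})-\alpha_s}{V_s}\ge-o(1),$$

*uniformly over $u>t$ such that $b_t,\dots,b_{u-1}\in\mathcal I$.*

*Proof.* By Lemma 1(c), $\psi_t(b)$ is a product of two linear forms in $\eta$ whose coefficients and their $b$-derivatives decay geometrically. Hence $|\psi_t|+|\partial_b\psi_t|\le C\zeta_{t-1}^2$. Wick's formula gives $|\operatorname{Cov}(\psi_s(b),\psi_t(b))|\le C\sigma^{|t-s|}$.

Let $I_j=(j^2,(j+1)^2]$. The sum of $\psi_s(b)$ over $I_j$ is a Gaussian quadratic form with variance at most $Cj$. By hypercontractivity, its sixteenth central moment is at most $Cj^8$. A deviation above $j^{3/4}$ thus has probability at most $Cj^{-4}$. A grid of mesh $1/j$, the derivative bound and Borel–Cantelli give

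$$\sup_b\Big|\sum_{s\in I_j}(\psi_s(b)-\mathbb E\psi_s(b))\Big|=O(j^{3/4}).$$

On each complete block in $(t,u]$, make three replacements.

1. Replace $b_{s-1}$ by $b_{j^2}$. By Lemma 2 and Cauchy–Schwarz, $b$ varies by $O(\sqrt{\log j/j})$ on the block. The cost is $O(j^{-3/2}\log^{3/2}j)$.
2. Replace $V_s$ by $V_{j^2}$. The cost is $O(j\log j)(V_{j^2}^{-1}-V_{(j+1)^2}^{-1})$, whose sum over $J\le j<2J$ is $O(\log J/J)$.
3. Replace $\psi_s$ by its mean function. The cost is $O(j^{-5/4})$.

What remains is at least $-C/V_{j^2}$. All these quantities are summable in $j$. The incomplete end blocks contribute $O(t^{-1/2}\log t)$. ∎

**Proof of Theorem 2.** Since $q_t\ge1-\rho^2$, Eqs. (7) and (12) give $\liminf V_t/t\ge c$. Compare the running filter with the constant-parameter filter at $b_{t-1}$. Lemma 1(b) turns Eq. (13) into

$$\Delta_t=\Delta_{t-1}-\chi_t-(b_{t-1}-a)\frac{g_t(b_{t-1})}{V_t}+\xi_t+e_t,\qquad|e_t|\le\frac{C\zeta_{t-1}^2h_t}{V_t}.\tag{18}$$

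Lemma 2 gives $\sum\sqrt{V_t}|e_t|<\infty$. For $0<\epsilon<1/2$, the martingale $\sum V_t^{1/2-\epsilon}\xi_t$ has predictable variance at most $C\sum D_t/V_t^{1+2\epsilon}\le C$, so it converges. Summation by parts gives

$$E_t:=\sum_{s>t}(\xi_s+e_s)=O(t^{-1/2+\epsilon}).$$

Put $\Lambda_t=\sum_{s\le t}p_{s-1}/V_s$. Since $1/V_s$ is nonincreasing, Eq. (7) and summation by parts give $\Lambda_t\ge c\tau_t-O(1)$.

*Convergence.* Fix $d>0$ with $a\pm d\in\mathcal B$. Suppose $\Delta_t,\dots,\Delta_{u-1}\ge d$. During this excursion, $\chi_s\ge0$ and $b_{s-1}-a\ge d$. Lemmas 4 and 5, with $\psi=(b-a)g$, give

$$\Delta_u\le\Delta_t-cd\,(\Lambda_u-\Lambda_t)+o(1).\tag{19}$$

If instead $\Delta_{s-1}<d$, then $\Delta_{s-1}-\chi_s<d$, and Lemma 2 gives $\Delta_s\le d+o(1)$. Considering the last such time before $u$, we obtain $\Delta_u\le\max(\Delta_t,d)+o(1)$ uniformly in $u\ge t$.

Since $d$ can be arbitrarily small, the positive part of $\Delta_t$ has a finite limit. The same argument with $\psi=(a-b)g$ applies to the negative part. So $\Delta_t$ converges.

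*The criterion.* If the limit is nonzero, Eq. (19) or its negative counterpart forces $\Lambda_\infty<\infty$, and hence $\tau_\infty<\infty$. Conversely, if $\tau_\infty<\infty$, monotonicity gives $V_t/t\to\infty$. Theorem 1 then excludes a zero limit.

*Rates.* Both bounds are immediate when the limit is nonzero. Suppose it is zero. The lower bound is Theorem 1. For the upper bound, put $L_t=g_t(b_{t-1})/V_t=O(\log t/t)$ and $\Gamma_t=\sum_{s\le t}L_s$. The projection is eventually inactive, so

$$\Delta_t+E_t=(1-L_t)(\Delta_{t-1}+E_{t-1})+L_tE_{t-1}.$$

Since $\sum L_t^2<\infty$, unrolling gives, for every $\epsilon>0$,

$$|\Delta_T|=O\Big(T^{-1/2+\epsilon}+\sum_{t\le T}t^{-3/2+\epsilon}e^{-(\Gamma_T-\Gamma_t)}\Big).\tag{20}$$

Lemmas 4 and 5 give $\Gamma_T-\Gamma_t\ge c(\Lambda_T-\Lambda_t)-O(1)$. As $\Lambda_t\le C\log t+O(1)$, we may decrease $c$ until $e^{c\Lambda_t}=O(t^{1/4})$. Eq. (20) then gives $|\Delta_T|=O(e^{-c\Lambda_T})$, which proves the upper bound. ∎

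### A.6 Proof of Theorem 3

Eq. (7) holds almost surely, so Theorem 2 applies conditionally on $(r_t)$. The sequence $(\eta_t)$ is independent of $(r_t)$. The moments in Appendix A.4 are now conditional on $(r_t)$.

**Finite mean.** We have $V_t\le V_0+C\sum_{s\le t}(1+r_s)\zeta_{s-1}^2=O(t)$. Hence $\tau_\infty=\infty$ and $b_t\to a$. By Lemma 1, replacing the running parameter by $a$ changes $D_t$ by $o(1)(1+r_t)\zeta_{t-1}^2$ and changes $g_t$ by $o(1)\zeta_{t-1}^2$.

At $b=a$, the recursions for $P_t$, $\widehat x_t$ and their derivatives contract and are driven by the i.i.d. pairs $(r_t,\eta_t)$. They approach their stationary versions exponentially fast. By the ergodic theorem,

$$\frac{V_t}t\to\bar D=\mathbb E\frac{M_{t-1}(P_t+r_t)}{P_t^2},\qquad\frac1t\sum_{s\le t}g_s(b_{s-1})\to\bar G=\mathbb E\frac{M_{t-1}+aU_{t-1}}{P_t},$$

with stationary expectations. Set $\beta=\bar G/\bar D$. Summation by parts gives

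$$\Gamma_u-\Gamma_t=(\beta+o(1))\log(u/t)+o(1)$$

as $t\to\infty$, uniformly in $u\ge t$.

For $\beta\ge1/2$, the claim follows from Eq. (20). For $\beta<1/2$, apply Lemma 3 to Eq. (18) with $N_t=V_t$ and $\theta\in(\beta,1/2)$, absorbing the finitely many projection terms into $e_t$. It shows that $e^{\Gamma_T}\Delta_T$ has a finite nonzero limit. Thus $|\Delta_T|=T^{-\beta+o(1)}$.

To prove Eq. (8), note that $r_t$ is independent of $(M_{t-1},P_t)$ and that $1\le P_t\le\Sigma:=1/(1-a^2)$. Since $U_t\ge0$,

$$\Sigma^{-2}(1+\mathbb Er_1)\,\mathbb EM_t\le\bar D\le(1+\mathbb Er_1)\,\bar G.$$

The right inequality is the lower bound on $\beta$. For the upper bound, Eq. (17) gives $Y_t\le2a\Sigma^2$. Also $M_t=a^2M_{t-1}+k_tP_t\ge k_t$. Taking expectations in Eq. (17) yields $\mathbb EU_t\le a\Sigma(1+2\Sigma^2)\mathbb EM_t$. Hence $\bar G\le(1+2a^2)\Sigma^3\,\mathbb EM_t$.

For constant variance, $\beta=k(1+aU/M)$. The stationary equations are

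$$M=\frac{kP}{1-a^2},\qquad\Sigma=M+\Pi,\qquad Y=\frac{a(\Pi+\Sigma)}{1-af},\qquad(1-f^2)aU=f^2M+kfY.$$

Substituting $\Pi=(1-k)P$ gives Eq. (9).

**Infinite mean.** Let $\mathcal G_t=\sigma(r_s,\eta_s:s\le t)$. Given $\mathcal G_t$ and $r_{t+1}$, the state $\widehat x_{t+1}$ is Gaussian with variance at least $p_{t+1}$. Therefore $\Pr(\widehat x_{t+1}^2\ge c\mid\mathcal G_t)\ge c$. Also $D_t\asymp(1+r_t)\widehat x_{t-1}^2$, where $r_t$ is independent of $\mathcal G_{t-1}$ and $\mathbb E\widehat x_{t-1}^2\le C$. For $y\ge1$, it follows that

$$\mathbb E[\min(D_{t+2},y)\mid\mathcal G_t]\ge c\,\bar r(y),\qquad\mathbb E\min(D_t,y)\le C\,\bar r(y).\tag{21}$$

The martingale strong law along even times gives $\liminf V_t/t\ge c\bar r(y)$ for every $y$. So $V_t/t\to\infty$ and $\tau_T=o(\log T)$. Theorem 2 gives $|\Delta_T|=T^{-o(1)}$.

Let $T_y=\#\{t\ge1:V_t\le y\}$, so that $\tau_\infty=\int_{V_0}^\infty T_y\,y^{-2}dy$. Pathwise,

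$$\sum_{t\ge1}\mathbf 1\{V_t\le y\}\min(D_{t+2},y)\le3y.$$

Eq. (21) then gives $\mathbb ET_y\le Cy/\bar r(y)$. If the integral in Eq. (10) is finite, so is $\tau_\infty$.

Conversely, put $j=\lceil\epsilon y/\bar r(y)\rceil$. Since $\bar r(y)=o(y)$, Markov's inequality for $\min(V_j,y)$ gives

$$\Pr\big(T_y<\epsilon y/\bar r(y)\big)\le\Pr(V_j>y)\le\frac{V_0+Cj\,\bar r(y)}y\le C\epsilon+o(1).$$

Suppose $Z=\{\tau_\infty\le K\}$ has probability $\pi>0$ for some finite $K$. Choose $\epsilon$ with $C\epsilon<\pi/2$. For large $y$ we then have $\mathbb E[T_y\mathbf 1_Z]\ge\pi\epsilon y/(2\bar r(y))$. Integrating against $y^{-2}$ shows that the integral in Eq. (10) is finite. Divergence of that integral therefore gives $\tau_\infty=\infty$ almost surely. Theorem 2 completes the proof. ∎

### A.7 Proof of Proposition 1

Eq. (13) holds with $\omega_t=k_t$ in case (a) and $\omega_t=q_t$ in case (b). In both cases $\omega_t\asymp p_t$ and $\omega_t^2\le Cp_tq_t$. Eqs. (11) and (12) give $V_t\asymp t$. Lemma 4(a) gives $G_t(b)\ge cp_tp_{t-1}$ on $\mathcal B$.

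The convergence and upper-bound arguments of Appendix A.5 therefore apply with

$$\Lambda_t=\sum_{s\le t}p_sp_{s-1}/V_s\ge c\log t-O(1).$$

They give consistency, Eq. (20), and an error $O(T^{-c})$. This proves (a).

In case (b), apply Lemmas 4(a) and 5 to $\psi_t(b)=g_t(b)-\omega_t(b)\widehat x_{t-1}(b)^2$ with $\alpha_t=0$. At $b=b_{t-1}$, the subtracted term differs from $D_t$ by at most $C\zeta_{t-1}^2h_t$. By Lemma 2, these differences are summable after division by $V_t$. Since $D_t/V_t=O(\log t/t)$,

$$\Gamma_T-\Gamma_t\ge\sum_{t<s\le T}\frac{D_s}{V_s}-O(1)\ge\log\frac Tt-O(1).$$

Eq. (20) gives $|\Delta_T|=O(T^{-1/2+\epsilon})$. ∎
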